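\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\ind}{\mathbf{1}}

\title{Correcting Additively Nonignorable Attrition with a Second Baseline\\ instead of a Refreshment Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The additively nonignorable model lets attrition depend on past and current outcomes through unknown functions. Its identification has relied on refreshment samples or similar outside information, which experiments rarely have. We show that a second baseline wave can take their place. Outcomes are continuous and follow a changes-in-changes model in which the joint distribution of consecutive ranks is stable within each treatment group. Under a relevance condition and a bounded-variation condition on pre-treatment rank transitions, both potential outcome distributions and the response probabilities are point identified for every known link with a positive log-concave density. No variable is excluded from the response equation, and random assignment is not required. Under continuity conditions, the link can be unknown if two pre-treatment histories share a response index and have nowhere proportional transition densities. For randomized experiments with a known link and smooth, compactly supported outcome densities, we give a consistent estimator of the average treatment effect. It is $\sqrt n$-asymptotically normal under nondegeneracy conditions, which include dependence of response on the baseline outcome.
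\end{abstract}

\section{Introduction}

Participants often leave a study for reasons related to the outcome it measures. Some of these reasons are present at baseline and others arise later, and the standard corrections require the researcher to know the mix. Inverse probability weighting (IPW) lets response depend on the baseline outcome only. Corrections in the tradition of Hausman and Wise (1979) let it depend on the follow-up outcome only. The changes-in-changes (CiC) correction of Ghanem, Hirshleifer, K\'edagni and Ortiz-Becerra (2024, henceforth GHKO) requires the unobservable to have a stable distribution given response. In their Gaussian threshold model, this means that the two periods receive equal weight. The additively nonignorable (AN) model of Hirano, Imbens, Ridder and Rubin (2001) leaves the mix unknown, but it is identified from a fresh sample of follow-up outcomes. An experiment usually cannot draw one, because every treated unit is already in the study.

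This paper identifies the AN model from the panel itself. We keep the outcome model of Athey and Imbens (2006) and GHKO, in which time and treatment act through unknown increasing transformations of a scalar rank. We drop time invariance given response. We assume instead that ranks move from baseline to follow-up as they moved between two baseline waves. The pre-treatment data then act as a refreshment sample recorded on the wrong scale. They reveal the joint distribution of the baseline and follow-up ranks, but not the outcome that goes with each follow-up rank. That scale is an unknown function, and it contains the treatment effect.

Our main result is that the scale and the response probabilities are jointly identified (Theorem~\ref{thm:known}). The result is global and holds for every AN mechanism with a known link whose density is positive and log-concave, such as the logit or probit. The follow-up outcome must enter continuously, but response probabilities may approach zero or one. The two further conditions involve only pre-treatment data, and hold for the Frank, Clayton, Gumbel and Student $t$ copulas. The Gaussian copula violates one of them. We treat it separately, and use it to show that this condition cannot simply be dropped (Proposition~\ref{prop:gauss}).

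We then show that the link need not be known. Under continuity conditions, it suffices that two pre-treatment histories have the same response index and nowhere proportional transition densities. The researcher does not need to know which two. When histories are two-dimensional, a condition on pre-treatment data guarantees such a pair for every continuous response index (Theorem~\ref{thm:unknown}).

Finally, we turn identification into an estimator for randomized experiments with a known link. It weights the respondents so that they reproduce the baseline distribution and the pre-treatment copula. Under smoothness, compact support and nondegeneracy conditions, the estimator of the average treatment effect is $\sqrt n$-asymptotically normal and the bootstrap is consistent (Theorem~\ref{thm:est}). The invertibility that this requires is proved from primitive conditions.

This paper contributes to the literature on the AN model, which includes Bhattacharya (2008), Hoonhout and Ridder (2019), Sadinle and Reiter (2019) and Franguridi et al.\ (2026). These papers use outside information on the distribution of the missing variable, as does the Gaussian copula approach of Feldman, Reiter and Kowal (2024). Okubo (2026) is closest to ours in allowing an unknown monotone map between the scales of the panel and the refreshment sample. That paper leaves attrition unrestricted and characterizes the resulting identified set. We borrow the idea of carrying a pre-treatment copula forward from Callaway and Li (2019) and Callaway (2021), who study panels without attrition. Comparing two candidate structures through the monotone map between them is a familiar device in nonseparable models (D'Haultf{\oe}uille and F\'evrier, 2015; Torgovitsky, 2015). To our knowledge, it is new that a stable copula identifies the AN model when the follow-up distribution is unknown.

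Section~\ref{sec:main} presents the model and the results. Section~\ref{sec:comp} compares them with other corrections, and Section~\ref{sec:concl} concludes.

\section{Attrition Corrections via Stable Rank Dynamics}\label{sec:main}

\subsection{The Model and Parameters of Interest}

Let $G\in\{0,1\}$ indicate the treatment group, with $0<P(G=1)<1$. Treatment occurs in period $t=1$. The outcomes $Y_t$ of the baseline periods $t\le 0$ are observed for every unit. The follow-up outcome $Y_1=Y_1(G)$ is observed when $R=1$. Outcomes are generated by
\[
Y_t=\mu_t(0,U_t)\quad (t\le 0),\qquad Y_1(d)=\mu_1(d,U_1)\quad(d=0,1),
\]
where each $U_t$ is normalized to be uniform on $(0,1)$ in the study population. We seek the distributions of $Y_1(0)$ and $Y_1(1)$ and, when their means are finite,
\[
\text{ATE}=E[Y_1(1)-Y_1(0)],\qquad \text{ATE-R}=E[Y_1(1)-Y_1(0)\mid R=1].
\]

\begin{assumption}[Monotonicity]\label{as:mon}
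For $t\le0$, $\mu_t(0,\cdot)$ is strictly increasing. For $d=0,1$, $\mu_1(d,\cdot)$ maps $(0,1)$ onto an open interval $\mathbb Y_d$ and has an inverse $T_d$ with a continuous positive derivative.
\end{assumption}

Thus $U_t=F_{Y_t}(Y_t)$ is observed for $t\le0$, and $T_d$ is the distribution function of $Y_1(d)$. Up to the normalization, $T_0$ and $T_1$ are the two transformations in GHKO's Lemma 1.

Let $Z_t$ denote the \emph{history} with which a unit enters period $t$. The leading case is $Z_t=U_{t-1}$, which requires two baseline waves. More generally, $Z_t=(U_{t-1},\dots,U_{t-j},X)$, where $X$ is a possibly empty vector of time-invariant covariates and $j+1\ge1$ baseline waves are available. Both $Z_0$ and $Z_1$ are observed for every unit. Let $\mathbb Z_g$ be the set of possible histories in group $g$.

\begin{assumption}[Stable Rank Dynamics]\label{as:stable}
\leavevmode
\begin{enumerate}
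\item $(Z_0,U_0)\mid G\overset{d}{=}(Z_1,U_1)\mid G$.
\item For $z\in\mathbb Z_g$, $U_0$ has a continuous positive density $k_g(\cdot\mid z)$ on $(0,1)$ given $Z_0=z$ and $G=g$.
\end{enumerate}
\end{assumption}

Assumption~\ref{as:stable} does not involve response, and the transition density $k_g$ is identified from pre-treatment data. Part 1 holds, for example, if $U_t$ is the rank of $\alpha+\varepsilon_t$ and $(\varepsilon_t)$ is stationary given $(\alpha,X,G)$. It requires neither a Markov property nor exchangeability. Its substantive content is that rank mobility is the same before and after baseline, in both groups.

\subsubsection{Response Models}

Call $\Lambda$ an \emph{admissible link} if it is a distribution function with a positive log-concave density on $\mathbb R$. The logit, probit and complementary log-log links are admissible.

\begin{assumption}[Additively Nonignorable Response]\label{as:an}
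For $g=0,1$,
\[
\pi_g(z,y):=P(R=1\mid G=g,Z_1=z,Y_1=y)=\Lambda_g\big(a_g(z)+b_g(y)\big),
\]
where $\Lambda_g$ is an admissible link, $a_g:\mathbb Z_g\to\mathbb R$ is measurable and $b_g:\mathbb Y_g\to\mathbb R$ is continuous.
\end{assumption}

The functions $a_g$ and $b_g$ are unknown and need not be monotone or bounded. Nothing ties them across groups, so treatment can raise response for some units and lower it for others.

\begin{example}\label{ex:probit}
Let treatment be randomly assigned, and let the normal scores $\Phi^{-1}(U_0)$ and $\Phi^{-1}(U_1)$ be jointly normal with a response shock $V$, with a nonsingular covariance matrix. Let $R=\ind\{V\ge c_0+c_1G\}$, as in GHKO's Example 1. Then
\[
P(R=1\mid G=g,U_0,U_1)=\Phi\big(\eta_0\Phi^{-1}(U_0)+\eta_1\Phi^{-1}(U_1)-\bar c_g\big)
\]
for some constants. Missingness at random is the case $\eta_1=0$, selection on the follow-up outcome alone is $\eta_0=0$, and GHKO's assumption is $\eta_0=\eta_1$. Assumption~\ref{as:an} holds for all $(\eta_0,\eta_1)$. \hfill$\square$
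\end{example}

Assumption~\ref{as:an} does exclude deterministic truncation, under which part of the outcome distribution is never observed.

\subsection{Identification Results}

Identification proceeds group by group, so we drop the subscript $g$ when no confusion can arise. The following lemma describes how two structures can generate the same data. Proofs are collected in the appendix.

\begin{lemma}\label{lem:two}
Suppose that two structures satisfy Assumptions~\ref{as:mon}--\ref{as:an} and generate the same observed distribution. Denote their components in a given group by $(T,\pi)$ and $(\tilde T,\tilde\pi)$.
\begin{enumerate}
\item The functions $T$ and $\tilde T$ have the same domain $\mathbb Y$. For every $z$ in a set $\mathbb Z^*$ of probability one,
\begin{equation}\label{eq:same}
\pi(z,y)\,k(T(y)\mid z)\,T'(y)=\tilde\pi(z,y)\,k(\tilde T(y)\mid z)\,\tilde T'(y)\qquad\text{for all }y\in\mathbb Y.
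\end{equation}
\item Let \eqref{eq:same} hold at $z$ and $z'$. Put $K(u)=\int_0^uk(v\mid z)\,dv$ and
\[
H=K\circ\tilde T\circ T^{-1}\circ K^{-1},\qquad
\gamma(q)=\log\frac{k(K^{-1}(q)\mid z')}{k(K^{-1}(q)\mid z)},\qquad
\Delta(q)=\gamma(q)-\gamma(H(q)).
\]
Then $H$ is an increasing $C^1$ bijection of $(0,1)$, and at $q=K(T(y))$,
\begin{equation}\label{eq:HD}
H'(q)=\frac{\pi(z,y)}{\tilde\pi(z,y)},\qquad
\Delta(q)=\log\frac{\tilde\pi(z',y)}{\tilde\pi(z,y)}-\log\frac{\pi(z',y)}{\pi(z,y)}.
\end{equation}
\end{enumerate}
\end{lemma}

The map $H$ converts the rank that one structure assigns to an outcome into the rank that the other assigns. It is the identity if and only if $T=\tilde T$.

\subsubsection{Identification with a Known Link}

\begin{assumption}[Pre-Treatment Transitions]\label{as:k}
For $g=0,1$:
\begin{enumerate}
\item (Relevance) For $u\ne u'$, the ratio $k_g(u\mid Z_0)/k_g(u'\mid Z_0)$ is not almost surely constant given $G=g$.
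\item (Bounded Variation) For $z,z'\in\mathbb Z_g$, the function $u\mapsto\log\{k_g(u\mid z')/k_g(u\mid z)\}$ has finite total variation on $(0,1)$.
\end{enumerate}
\end{assumption}

Relevance says that units at different ranks have different distributions of histories. It is not a completeness condition, and it can hold when the history is binary. The bound in part 2 need not be uniform in $(z,z')$.

\begin{example}\label{ex:copulas}
Under random assignment with $Z_t=U_{t-1}$, $k$ is the copula density of $(Y_{-1},Y_0)$. For the Frank, Clayton and Gumbel copulas with positive dependence and $z\neq z'$, the ratio $k(\cdot\mid z')/k(\cdot\mid z)$ is strictly monotone with positive finite limits. Both parts of Assumption~\ref{as:k} follow. For the $t$ copula, the ratio is a constant times a power of a quotient of positive quadratics in the $t$ quantile of $u$, which gives part 2. Part 1 holds when the correlation is nonzero, because the conditional median of the history is then strictly monotone in $u$. \hfill$\square$
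\end{example}

\begin{theorem}[Identification with a Known Link]\label{thm:known}
Suppose that Assumptions~\ref{as:mon}--\ref{as:k} hold and that $\Lambda_0$ and $\Lambda_1$ are known. Then $T_0$, $T_1$ and, almost everywhere, $\pi_0$ and $\pi_1$ are point identified.
\end{theorem}

To see the idea, suppose that a rival structure assigns higher ranks than the truth on an interval of outcomes, and the same ranks at its ends. By \eqref{eq:HD}, the rival must posit lower response probabilities near the bottom of the interval and higher ones near the top. At both ends $\Delta=0$, so the two structures agree there on the relative response rate of any two histories. Under a log-concave link, a given relative response rate calls for a smaller gap in the index when response is low and a larger gap when it is high. Additivity requires the same gap at both ends. The rival must therefore use the true $a$, up to a constant. It then matches the true response probabilities at some outcome inside the interval while assigning that outcome the wrong rank, and relevance rules this out. The proof must also handle ends at which response tends to zero or one, which is where bounded variation is used.

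\begin{corollary}[Identification of the ATE and the ATE-R]\label{cor:ate}
Under the conditions of Theorem~\ref{thm:known}, the quantile treatment effect $\text{QTE}(u)=T_1^{-1}(u)-T_0^{-1}(u)$ and the joint distribution of $(Y_1(0),Y_1(1),Z_1,G,R)$ are identified. If the potential outcomes have finite means, then
\[
\text{ATE}=\int_0^1\text{QTE}(u)\,du,\qquad \text{ATE-R}=E\big[\text{QTE}(T_G(Y_1))\mid R=1\big].
\]
\end{corollary}

The Gaussian copula has unbounded likelihood ratios and violates Assumption~\ref{as:k}.2. The next result covers it.

\begin{proposition}[Gaussian Rank Dynamics]\label{prop:gauss}
Suppose that Assumptions~\ref{as:mon}--\ref{as:an} hold with $Z_t=U_{t-1}$ and a known link. Suppose that, given $G=g$, the distribution of $(U_{-1},U_0)$ is the Gaussian copula with correlation $\rho$, where $0<|\rho|<1$.
\begin{enumerate}
\item If the model restricts $b_g$ to be bounded, then $T_g$ and $\pi_g$ are identified for every admissible link.
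\item If the link is probit and the true $a_g$ is monotone, then they are identified without that restriction.
\item If the link is logit and $b_g$ may be unbounded, there are observationally equivalent structures with different $T_g$.
\end{enumerate}
\end{proposition}

Part 2 covers Example~\ref{ex:probit} for all $(\eta_0,\eta_1)$, even though rival structures may have a nonlinear index. Part 3 adapts the known failure of identification in the normal--logistic model (Wang, Shao and Kim, 2014; Miao, Ding and Geng, 2016). The latter paper also finds the contrast between logit and probit, for normally distributed outcomes.

\subsubsection{Identification with an Unknown Link}

Call two histories $z,z'\in\mathbb Z_g$ \emph{separated} if $k_g(\cdot\mid z')/k_g(\cdot\mid z)$ is not constant on any open interval.

\begin{theorem}[Identification with an Unknown Link]\label{thm:unknown}
Suppose that Assumptions~\ref{as:mon}--\ref{as:an} and \ref{as:k}.2 hold, and that the admissible link $\Lambda_g$ is unknown. Suppose that $k_g(u\mid z)$ is continuous in $z$, that every nonempty relatively open subset of $\mathbb Z_g$ has positive probability, and that the model restricts $a_g$ to be continuous.
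\begin{enumerate}
\item If the true $a_g$ takes the same value at two separated histories, then $T_g$ and $\pi_g$ are point identified.
\item If $\mathbb Z_g$ contains a simple closed curve whose distinct points are separated, then $T_g$ and $\pi_g$ are point identified whatever the true $(\Lambda_g,a_g,b_g)$.
\end{enumerate}
If one of these conditions holds in each group, the conclusions of Corollary~\ref{cor:ate} hold.
\end{theorem}

For the copulas in Example~\ref{ex:copulas}, part 1 applies whenever $a_g$ is not strictly monotone. This includes attrition that is concentrated in both tails of the baseline distribution. The condition in part 2 concerns pre-treatment data only. The theorem does not cover a scalar history with a strictly monotone $a_g$.

\begin{example}
Let $Z_t=(U_{t-1},U_{t-2})$, and let three consecutive ranks follow an equicorrelated $t$ copula with positive correlation. Write $(\zeta_1,\zeta_2)$ for the $t$ quantiles of the history. On this scale the transition density is a $t$ density. Its location is proportional to $\zeta_1+\zeta_2$, and given this sum its scale increases with $|\zeta_1-\zeta_2|$. Distinct histories with $\zeta_1>\zeta_2$ thus have distinct analytic densities and are separated. Bounded variation holds as in Example~\ref{ex:copulas}. Any circle in this half-plane satisfies part 2. \hfill$\square$
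\end{example}

\begin{remark}[One Baseline Wave]
Theorems~\ref{thm:known} and \ref{thm:unknown} allow $Z_t=X$, which requires one baseline wave. Assumption~\ref{as:stable}.1 is then the CiC condition $U_0\mid G,X\overset d=U_1\mid G,X$, and Assumption~\ref{as:an} concerns $P(R=1\mid G,X,Y_1)$. The covariate may affect response and the distribution of ranks, but it may not enter $\mu_t$.
\end{remark}

\subsection{Estimation and Inference under Random Assignment}

We take $Z_t=U_{t-1}$ and write $a$ as a function of the baseline outcome $Y_0$. Fix a compact interval $I$ and a constant $M$. For $h$ with a Lipschitz derivative on $I$, let $\|h\|_{2,\infty}=\max_{j\le2}\operatorname{ess\,sup}_I|h^{(j)}|$. Let $\Theta$ be the set of pairs $\theta=(a,b)$ with $\|a\|_{2,\infty}\le M$ and $\|b\|_{2,\infty}\le M$.

Within a group of size $n_g$, let $\hat F_t$ be the empirical distribution function of $Y_t$ for $t\le0$. Let $\hat C$ be the empirical copula of $(Y_{-1},Y_0)$, that is, their joint empirical distribution function evaluated at $(\hat F_{-1}^{-1},\hat F_0^{-1})$. Define
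\[
\hat W_\theta(x,y)=\frac1{n_g}\sum_{i:G_i=g}\frac{R_i\ind\{Y_{0i}\le x,\,Y_{1i}\le y\}}{\Lambda(a(Y_{0i})+b(Y_{1i}))},\qquad
\hat T_\theta(y)=\frac{\hat W_\theta(\infty,y)}{\hat W_\theta(\infty,\infty)},
\]
\[
\hat m_\theta(x,y)=\hat W_\theta(x,y)-\hat C\big(\hat F_0(x),\hat T_\theta(y)\big).
\]
Let $\|\cdot\|$ be the norm of $L^2(I^2)$, and let $\hat\theta$ minimize $\|\hat m_\theta\|$ over $\Theta$ to within $1/n_g$. The estimators are $\hat\psi_g=\int y\,d\hat T_{\hat\theta}(y)$ and $\widehat{\text{ATE}}=\hat\psi_1-\hat\psi_0$. They involve no bandwidth or sieve dimension.

\begin{assumption}[Sampling and Smoothness]\label{as:reg}
The data are $n$ independent and identically distributed draws, $Z_t=U_{t-1}$, and $G\perp(U_{-1},U_0,U_1)$. In each group:
\begin{enumerate}
\item The support of $(Y_0,Y_1)$ is a compact rectangle $S_0\times S_1$ in the interior of $I^2$, on which its density $f$ is positive and continuously differentiable.
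\item The link is known and twice continuously differentiable. The true $a$ and $b$ have extensions to $I$ with $\|a\|_{2,\infty}<M$ and $\|b\|_{2,\infty}<M$.
\end{enumerate}
\end{assumption}

Let $f(x\mid y)$ be the density of $Y_0$ given $Y_1=y$ within a group.

\begin{theorem}[Estimation of the ATE]\label{thm:est}
Under Assumptions~\ref{as:mon}--\ref{as:reg}, $\widehat{\text{ATE}}$ is consistent. Suppose further that, in each group,
\begin{enumerate}
\item[(i)] $\Lambda'/\Lambda$ is strictly decreasing, as it is for the logit and probit links;
\item[(ii)] $a$ is not constant on $S_0$;
\item[(iii)] $\partial_yf(\cdot\mid y)$ is not identically zero for any $y$ in the interior of $S_1$.
\end{enumerate}
Then, with the bounded influence functions $\phi_g$ defined in \eqref{eq:if},
\[
\sqrt n\,(\widehat{\text{ATE}}-\text{ATE})\overset d\to N\Big(0,\ \sum_{g=0,1}\frac{E[\phi_g^2\mid G=g]}{P(G=g)}\Big).
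\]
The bootstrap that resamples units within groups estimates this limit consistently.
\end{theorem}

Condition (iii) is a local form of relevance. Condition (ii) requires response to depend on the baseline outcome. Identification and consistency do not need it, but we prove no rate when it fails. The normal approximation is pointwise, and we do not claim efficiency.

\section{Comparison with Existing Attrition Corrections}\label{sec:comp}

\subsection{CiC and IPW Corrections}

GHKO assume $U_0\mid G,R\overset d=U_1\mid G,R$. They need one baseline wave and allow nonadditive response, so our model does not contain theirs. In exchange for stable rank dynamics and additivity, we learn from the data how response depends on each period. IPW needs no outcome model, but takes $b_g$ to be constant. Under Theorem~\ref{thm:known}, both restrictions concern identified objects, namely $\pi_g$ and the distribution of $U_1$ given $(G,R)$. Both are therefore refutable within our model. By contrast, the test of missingness at random in Franguridi and Kapteyn (2026) uses a refreshment sample.

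\subsection{Refreshment Samples and Excluded Variables}

A refreshment sample reveals the follow-up marginal distribution, and the AN model then determines the copula (Hirano et al., 2001). Our argument runs in the other direction: the copula is known and the marginal is recovered. Their problem reduces to a convex minimization under linear constraints. In ours the unknown $T$ enters through $k(T(y)\mid z)$, so that uniqueness argument is unavailable, and Proposition~\ref{prop:gauss}.3 shows that uniqueness can fail.

Shadow-variable methods (D'Haultf{\oe}uille, 2010; Li and Mu, 2026) require a known variable that predicts the outcome and is excluded from response. Here every component of the history may enter $a_g$. Sasaki (2015) identifies dynamic panel models with selection and latent heterogeneity using a proxy variable or six periods. Zheng and Klein (1995) and Arellano and Bonhomme (2017) also use copulas, but theirs link the outcome to the censoring or selection variable. Ours links two outcomes and is observed before attrition begins.

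\subsection{Bounding Approaches}

Lee (2009) bounds the effect on units that respond under either treatment, assuming that treatment moves response in one direction. Rathnayake et al.\ (2024) and Viviens (2026) adapt such bounds to difference-in-differences and CiC designs. These approaches do not restrict how response depends on outcomes, and they remain appropriate when additivity or stable rank dynamics is in doubt. Our assumptions give point identification for the study population and do not require response to be monotone in treatment.

\section{Conclusion}\label{sec:concl}

Under the CiC outcome model with stable rank dynamics, and under conditions on pre-treatment transitions, a second baseline wave identifies additively nonignorable attrition with a known admissible link. A richer history can remove the need to know the link. This gives a reason to collect more than one baseline in studies that cannot be refreshed. The results require continuous outcomes and a treatment that leaves rank mobility unchanged. Inference with an unknown link, with unbounded outcomes or without random assignment remains to be developed.

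\appendix
\section{Proofs of the Identification Results}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
The two structures share $k$, which is determined by pre-treatment data. By Assumption~\ref{as:stable}, $U_1=T(Y_1)$ has density $k(\cdot\mid z)$ given $Z_1=z$. The left side of \eqref{eq:same} is therefore the density of the observed measure $P(Y_1\in\cdot\,,R=1\mid Z_1=z,G=g)$. It is positive on $\mathbb Y$, so $\mathbb Y$ is the interior of the support of the respondents' outcomes. The same holds for the second structure. For almost every $z$, the two densities agree for almost every $y$, and hence for every $y$ by continuity.

For part 2, differentiate $H(K(T(y)))=K(\tilde T(y))$ and use \eqref{eq:same} to obtain the first identity. For the second, divide \eqref{eq:same} at $z'$ by \eqref{eq:same} at $z$ and take logarithms.
\end{proof}

The next lemma is a uniqueness result for a differential inequality in which bounded variation replaces a Lipschitz condition, in the spirit of Bressan (1988).

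\begin{lemma}\label{lem:rigid}
Let $H$ be an increasing $C^1$ bijection of $(0,1)$. Let $\gamma$ be continuous with finite total variation on $(0,1)$, and put $\Delta=\gamma-\gamma\circ H$. Suppose that there are $\delta,\epsilon>0$ such that $\epsilon\log H'(q)\le|\Delta(q)|$ whenever $H'(q)>1$ and $|\Delta(q)|\le\delta$. Then $H$ is the identity.
\end{lemma}

\begin{proof}
With $L=e^{\delta/\epsilon}/\epsilon$, the hypothesis gives $H'-1\le L|\Delta|$ wherever $|\Delta|\le\delta$. Extend $H$ and $\gamma$ continuously to $[0,1]$. Let $\nu$ be the total variation measure of $\gamma$, viewed as a finite measure on $\mathbb R$.

Suppose that $(l,r)$ is a connected component of $\{q:H(q)\ne q\}$. Then $H(l)=l$ and $H(r)=r$. Replacing $H(q)$ by $1-H(1-q)$ and $\gamma(q)$ by $\gamma(1-q)$ preserves the hypotheses, so we may assume $H(q)>q$ on $(l,r)$. Since $\Delta(l)=0$, we have $|\Delta|\le\delta$ on $(l,q]$ for $q$ close to $l$. Let $m=\max_{t\in[l,q]}(H(t)-t)>0$. For $t\in(l,q]$,
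\[
H(t)-t=\int_l^t(H'(v)-1)\,dv\le L\int_l^q\nu\big((v,v+m]\big)\,dv\le L\,m\,\nu\big((l,q+m]\big),
\]
where the last step uses Fubini's theorem. Maximizing over $t$ gives $1\le L\,\nu((l,q+m])$. As $q\downarrow l$ we have $m\to0$, so the right side tends to zero. This is a contradiction.
\end{proof}

For an admissible link, write $\ell=\log\Lambda$, $\lambda=\ell'$ and $\omega_e(s)=\ell(s+e)-\ell(s)$, with $\ell(\infty)=\omega_e(\infty)=0$.

\begin{lemma}\label{lem:link}
For each $e>0$, the function $\omega_e$ is positive and nonincreasing on $\mathbb R$. There are $t_0\in\mathbb R$ and $\epsilon>0$ such that
\begin{equation}\label{eq:link}
\omega_e(\tilde s)-\omega_e(s)\ge\epsilon\,\{\ell(s)-\ell(\tilde s)\}\qquad\text{for } t_0\le\tilde s\le s\le\infty.
\end{equation}
\end{lemma}

\begin{proof}
A log-concave density has a log-concave distribution function (Bagnoli and Bergstrom, 2005). Hence $\ell$ is concave and strictly increasing, which gives the first claim. The ratio $\Lambda'(t+e)/\Lambda'(t)$ is nonincreasing by log-concavity. Because $\Lambda'$ is integrable, the ratio equals $1-\epsilon<1$ at some $t_0$. Since $\Lambda(t+e)>\Lambda(t)$, it follows that $\lambda(t+e)\le(1-\epsilon)\lambda(t)$ for $t\ge t_0$. Now use $\omega_e(\tilde s)-\omega_e(s)=\int_{\tilde s}^s\{\lambda(t)-\lambda(t+e)\}\,dt$.
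\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:known}]
Let $(T,a,b)$ and $(\tilde T,\tilde a,\tilde b)$ satisfy \eqref{eq:same} on $\mathbb Z^*$ with the same link. It suffices to show $T=\tilde T$, since \eqref{eq:same} then gives $\pi=\tilde\pi$. Suppose that $T\ne\tilde T$.

\emph{Step 1: $a-\tilde a$ is constant on $\mathbb Z^*$.} Otherwise there are $z,z'\in\mathbb Z^*$ for which $e=a(z')-a(z)$ and $\tilde e=\tilde a(z')-\tilde a(z)$ differ. After exchanging the two structures and the two histories if necessary, $\tilde e\ge|e|$. Hence $\tilde e>0$ and $\tilde e>e$. Define $H$, $\gamma$ and $\Delta$ as in Lemma~\ref{lem:two}. At $q=K(T(y))$, put $s=a(z)+b(y)$ and $\tilde s=\tilde a(z)+\tilde b(y)$. Then \eqref{eq:HD} becomes
\begin{equation}\label{eq:split}
\log H'(q)=\ell(s)-\ell(\tilde s),\qquad
\Delta(q)=\big\{\omega_{\tilde e}(\tilde s)-\omega_{\tilde e}(s)\big\}+\omega_{\tilde e-e}(s+e).
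\end{equation}
Take $t_0$ and $\epsilon$ from Lemma~\ref{lem:link} for the gap $\tilde e$. By that lemma we can choose
\[
0<\delta<\min\big\{\omega_{\tilde e-e}(t_0+1+e),\ \omega_{\tilde e}(t_0)-\omega_{\tilde e}(t_0+1)\big\}.
\]
Suppose that $H'(q)>1$ and $|\Delta(q)|\le\delta$. Then $s>\tilde s$, so both terms of $\Delta(q)$ in \eqref{eq:split} are nonnegative, and each is at most $\delta$. The second term forces $s>t_0+1$. The first then forces $\tilde s>t_0$. By \eqref{eq:link}, $\Delta(q)\ge\epsilon\log H'(q)$. The function $\gamma$ is continuous, and has finite variation by Assumption~\ref{as:k}.2. Lemma~\ref{lem:rigid} shows that $H$ is the identity, contrary to $T\ne\tilde T$.

\emph{Step 2.} Move the constant into $\tilde b$, so that $\tilde a=a$ on $\mathbb Z^*$. Form $H$ from any $z\in\mathbb Z^*$, and let $(l,r)$ be a component of $\{q:H(q)\ne q\}$. The continuous extension of $H$ fixes $l$ and $r$. By the mean value theorem, $H'(q^*)=1$ for some $q^*\in(l,r)$. Let $y^*$ satisfy $K(T(y^*))=q^*$. Then $T(y^*)\ne\tilde T(y^*)$, while \eqref{eq:HD} gives $b(y^*)=\tilde b(y^*)$. Hence $\pi(\cdot,y^*)=\tilde\pi(\cdot,y^*)$ on all of $\mathbb Z^*$. By \eqref{eq:same},
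\[
\frac{k(T(y^*)\mid z'')}{k(\tilde T(y^*)\mid z'')}=\frac{\tilde T'(y^*)}{T'(y^*)}\qquad\text{for all }z''\in\mathbb Z^*.
\]
This contradicts Assumption~\ref{as:k}.1.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ate}]
The distribution of $(Z_1,U_1,G)$ is that of $(Z_0,U_0,G)$, which is observed. Given these variables, the response probability is $\pi_G(Z_1,T_G^{-1}(U_1))$. Finally, $Y_1(d)=T_d^{-1}(U_1)$, and $U_1=T_G(Y_1)$ is uniform.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
1. Relevance holds because $\rho\ne0$, so only Step 1 above needs a new argument. Here $\gamma$ is an affine function of $\Phi^{-1}(q)$. Since $b$ and $\tilde b$ are bounded, $H'$ lies between two positive constants, and so do $H(q)/q$ and $(1-H(q))/(1-q)$. The normal hazard rate diverges, so $\Phi^{-1}(H(q))-\Phi^{-1}(q)\to0$ as $q\to0$ or $1$. Thus $\Delta$ tends to zero at both ends of any component $(l,r)$ of $\{q:H(q)\ne q\}$. Points with $H'>1$ accumulate at $l$ if $H(q)>q$ on the component, and at $r$ otherwise. At all such points \eqref{eq:split} gives $\Delta\ge\omega_{\tilde e-e}(a(z)+\sup b+e)>0$, a contradiction.

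2. Use the normal scores $\zeta=\Phi^{-1}(z)$ and $\xi=\Phi^{-1}(T(y))$ as the arguments of all functions, and write $\Phi^{-1}(\tilde T(y))=\xi+h(\xi)$. Then \eqref{eq:same} reads
\begin{equation}\label{eq:gauss}
\ell\big(a(\zeta)+b(\xi)\big)-\ell\big(\tilde a(\zeta)+\tilde b(\xi)\big)=\frac{h(\xi)\{\rho\zeta-\xi-h(\xi)/2\}}{1-\rho^2}+\log\{1+h'(\xi)\}.
\end{equation}
Because $a$ is monotone, there is a sequence with $|\zeta_j|\to\infty$ along which \eqref{eq:gauss} holds and $a(\zeta_j)$ is bounded below. For each $\xi$,
\[
0\le-\ell\big(\tilde a(\zeta_j)+\tilde b(\xi)\big)=\frac{\rho\,\zeta_j\,h(\xi)}{1-\rho^2}+O(1).
\]
Suppose that $h(\xi_0)\ne0$. Then $\tilde a(\zeta_j)\to-\infty$. For the probit link, $\ell(t+c)/\ell(t)\to1$ as $t\to-\infty$ for each $c$, so $h(\xi)=h(\xi_0)$ for all $\xi$. It follows that $\ell(\tilde a(\zeta_j)+\tilde b(\xi))-\ell(\tilde a(\zeta_j)+\tilde b(\xi_0))$ is bounded in $j$. Since $\lambda(t)\to\infty$ as $t\to-\infty$, $\tilde b$ is constant. For fixed $\zeta$, the left side of \eqref{eq:gauss} is then bounded above in $\xi$. The right side is a nonconstant affine function of $\xi\in\mathbb R$, a contradiction. Hence $h=0$.

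3. Let $h\equiv1$, and let $\iota=(\rho\zeta-\xi-1/2)/(1-\rho^2)$ denote the right side of \eqref{eq:gauss}. The logit link satisfies $\ell(\iota)-\ell(-\iota)=\iota$. Thus $\pi=\Lambda(\iota)$ and $\tilde\pi=\Lambda(-\iota)$ satisfy Assumption~\ref{as:an} and \eqref{eq:same}. In both structures, let $U_{-1}$ be independent of $(U_1,R)$ given $U_0$. They then generate the same observed distribution.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unknown}]
1. Let $(\tilde T,\tilde\Lambda,\tilde a,\tilde b)$ be observationally equivalent to the truth. The set $\mathbb Z^*$ is dense in $\mathbb Z_g$, so \eqref{eq:same} holds at every history by continuity. Let $z,z'$ be separated with $a(z)=a(z')$, labeled so that $\tilde e=\tilde a(z')-\tilde a(z)\ge0$. Define $\tilde\ell$ and $\tilde\omega$ from $\tilde\Lambda$, and put $\tilde s=\tilde a(z)+\tilde b(y)$. Since $\pi(z,\cdot)=\pi(z',\cdot)\le1$, \eqref{eq:HD} gives
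\[
\log H'(q)\le-\tilde\ell(\tilde s),\qquad\Delta(q)=\tilde\omega_{\tilde e}(\tilde s).
\]
Suppose that $\tilde e>0$. Take $t_0$ and $\epsilon$ from Lemma~\ref{lem:link} for $\tilde\Lambda$ and $\tilde e$, and choose $0<\delta<\tilde\omega_{\tilde e}(t_0)$. If $\Delta(q)\le\delta$, then $\tilde s>t_0$. Inequality \eqref{eq:link} with $s=\infty$ then gives $\Delta(q)\ge-\epsilon\tilde\ell(\tilde s)\ge\epsilon\log H'(q)$. By Lemma~\ref{lem:rigid}, $H$ is the identity.

Suppose that $\tilde e=0$, so that $\gamma\circ H=\gamma$. If $H(q)\ne q$, the open intervals between consecutive iterates $H^j(q)$ and $H^{j+1}(q)$, $j\ge0$, are disjoint. The variation of $\gamma$ is the same on each, and it is positive because $z$ and $z'$ are separated. This contradicts Assumption~\ref{as:k}.2. In both cases $\tilde T=T$, and hence $\tilde\pi=\pi$.

2. A continuous real function on a simple closed curve cannot be injective, so part 1 applies. The proof of Corollary~\ref{cor:ate} uses only the identification of $T_g$ and $\pi_g$.
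\end{proof}

\section{Proof of Theorem~\ref{thm:est}}

We work within one group, condition on its size and denote that size by $n$. After affine changes of the two coordinates, $S_0=S_1=[0,1]$, and $\|\cdot\|$ is, up to a constant, the $L^2$ norm on a rectangle that contains $[0,1]^2$ in its interior. We write $\|\cdot\|_2$ for $L^2$ norms on $[0,1]$ or $[0,1]^2$, and $\lesssim$ for inequality up to a constant. Let $\theta_0=(a,b)$ be the truth and $\psi=E[Y_1\mid G=g]$. Symbols without hats denote population counterparts. By Assumption~\ref{as:stable}, $C$ is also the copula of $(Y_0,Y_1)$, so $m_{\theta_0}=0$. By Assumption~\ref{as:reg}, its density is positive and $C^1$ on $[0,1]^2$.

Identify a direction $v=(\alpha,\beta)$ with the function $\alpha(x)+\beta(y)$ on $[0,1]^2$, and normalize $\int_0^1\alpha=0$. Put
\[
A(x)=\int_0^x\alpha,\qquad B(y)=\int_0^y\beta,\qquad\kappa=B(1),\qquad|v|^2=\|A\|_2^2+\|B\|_2^2+\kappa^2.
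\]
Let $w(x,y)=f(x,y)\lambda(a(x)+b(y))$, which is positive and $C^1$ on $[0,1]^2$ and zero outside it. Let $\Gamma(x,y)=P(Y_0\le x\mid Y_1=y)$, and define
\[
V(x,y)=\int_{-\infty}^x\int_{-\infty}^yw\,v,\qquad
\dot m(v)=-V(x,y)+\Gamma(x,y)\{V(1,y)-T(y)V(1,1)\}.
\]
The term in braces vanishes for $y\notin(0,1)$, so $\Gamma$ is needed only for $y\in[0,1]$.

\begin{lemma}\label{lem:stab}
Under Assumption~\ref{as:reg} and conditions (i)--(iii), $|v|\lesssim\|\dot m(v)\|$ for all continuous $\alpha$ and $\beta$.
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to injectivity.} Let $\Omega_0(x,y)=\int_0^yw(x,t)\,dt$ and $\Omega_1(x,y)=\int_0^xw(t,y)\,dt$. Integration by parts gives $V=\Omega_0A(x)+\Omega_1B(y)-J$ on $[0,1]^2$, where
\[
J(x,y)=\int_0^x\partial_1\Omega_0(t,y)A(t)\,dt+\int_0^y\partial_2\Omega_1(x,t)B(t)\,dt.
\]
Let $N(x,y)=\Omega_1(x,y)-\Gamma(x,y)\Omega_1(1,y)$. Since $A(1)=0$, the quantities $V(x,y)-\Gamma(x,y)V(1,y)$, $V(x,1)$ and $V(1,1)$ equal, respectively,
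\begin{align*}
E_1(x,y)&=\Omega_0(x,y)A(x)+N(x,y)B(y)-J(x,y)+\Gamma(x,y)J(1,y),\\
E_2(x)&=\Omega_0(x,1)A(x)+\Omega_1(x,1)\kappa-J(x,1),\\
E_3&=\Omega_1(1,1)\kappa-J(1,1).
\end{align*}
The function $-\dot m(v)$ equals $E_1+\Gamma TE_3$ on the unit square, $E_2$ on the strip above it, and $E_3$ where $x,y>1$. Hence $\|E\|:=\|E_1\|_2+\|E_2\|_2+|E_3|\lesssim\|\dot m(v)\|$.

The three formulas define a bounded linear operator $E$ on all triples $(A,B,\kappa)\in L^2\times L^2\times\mathbb R$, and we keep the notation $|\cdot|$ for the norm on this space. With $f_1$ the density of $Y_1$,
\[
\partial_xN(x,y)=f(x,y)\big\{\lambda(a(x)+b(y))-\Omega_1(1,y)/f_1(y)\big\}.
\]
By (i) and (ii), $N(\cdot,y)$ is not identically zero for any $y\in[0,1]$. By continuity, $\int_0^1N(x,y)^2dx$ is bounded away from zero. So is $\Omega_0(x,1)$. Bounding $\kappa$ from $E_3$, then $A$ from $E_2$, and then $B$ from $E_1$ gives
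\begin{equation}\label{eq:fred}
|(A,B,\kappa)|\lesssim\|E\|+\sup|J|.
\end{equation}
The map $(A,B)\mapsto J$ is compact into $C([0,1]^2)$ by the Arzel\`a--Ascoli theorem. If $E$ were not bounded below, there would be unit vectors along which $E\to0$ and $J$ converges. By \eqref{eq:fred} they would form a Cauchy sequence, whose limit is a unit vector in the kernel of $E$. It remains to show that this kernel is trivial.

\emph{Step 2: regularity of the kernel.} Let $E(A,B,\kappa)=0$. The equation $E_2=0$ shows that $A$ has a continuous version. Then $J(\cdot,1)$ is $C^1$, and so is $A$. Multiplying $E_1=0$ by $N$ and integrating over $x$ gives
\[
B(y)\int_0^1N^2dx=-\int_0^1N\,\{\Omega_0A-J+\Gamma J(1,y)\}\,dx.
\]
Thus $B$ has a continuous version. Then $J$ is $C^1$ in $y$, and so is $B$. The equations now hold at every point of the closed square. Direct evaluation gives
\begin{gather*}
E_2(0)=\Omega_0(0,1)A(0),\qquad E_2(1)-E_3=\Omega_0(1,1)A(1),\qquad E_1(x,0)=N(x,0)B(0),\\
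E_1(x,1)-E_2(x)+\Gamma(x,1)E_3=N(x,1)\{B(1)-\kappa\}.
\end{gather*}
Therefore $A(0)=A(1)=B(0)=0$ and $B(1)=\kappa$. The triple thus arises from the continuous direction $(\alpha,\beta)=(A',B')$.

\emph{Step 3: the kernel is trivial.} Let $\tau(y)=V(1,y)$. Then $\tau$ is $C^1$ on $[0,1]$, $\tau(0)=\tau(1)=0$ and $V=\Gamma\tau$. Differentiating in $x$ and $y$,
\begin{equation}\label{eq:lin}
w(x,y)\{\alpha(x)+\beta(y)\}=\tau'(y)f(x\mid y)+\tau(y)\,\partial_yf(x\mid y).
\end{equation}
Suppose that $\tau\not\equiv0$. After a change of sign if necessary, $\tau>0$ on an interval $(l,r)$ and $\tau(l)=\tau(r)=0$. Then $\tau'(l)\ge0\ge\tau'(r)$. For $y\in\{l,r\}$, \eqref{eq:lin} gives
\[
\alpha(x)=-\beta(y)+\frac{\tau'(y)}{f_1(y)\,\lambda(a(x)+b(y))}.
\]
Taking $y=l$ shows that $\alpha(x)$ is a nondecreasing function of $a(x)$. Taking $y=r$ shows that it is a nonincreasing one. So $\alpha$ is constant, and it is zero by the normalization. Then $\tau'(y)=\Omega_1(1,y)\beta(y)$. At a maximizer $y^*\in(l,r)$ of $\tau$, we have $\tau'(y^*)=\beta(y^*)=0$. Equation \eqref{eq:lin} gives $\partial_yf(\cdot\mid y^*)\equiv0$, contrary to (iii). Hence $\tau\equiv0$, and \eqref{eq:lin} gives $\alpha=\beta=0$.
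\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
\emph{Step 1: empirical processes.} The weights $1/\Lambda(a(x)+b(y))$, as $(a,b)$ ranges over $\Theta$, are uniformly bounded and have sup-norm entropy $O(\epsilon^{-1/2})$. Their products with $R$ and with indicators of quadrants form a Donsker class (van der Vaart and Wellner, 1996, Theorem 2.7.1 and Example 2.10.8). The copula $C$ has continuous partial derivatives $C_1$ and $C_2$. By Segers (2012, Proposition 3.1), uniformly on $[0,1]^2$,
\[
\sqrt n(\hat C-C)(u,u')=\mathbb G_n(u,u')-C_1\mathbb G_n(u,1)-C_2\mathbb G_n(1,u')+o_p(1),
\]
where $\mathbb G_n$ is the empirical process of $(U_{-1},U_0)$. It follows that $\sup_\Theta\|\hat m_\theta-m_\theta\|$ and $\sup_\Theta|\hat\psi_\theta-\psi_\theta|$ are $O_p(n^{-1/2})$, where $\hat\psi_\theta=\int y\,d\hat T_\theta$.

Let $\theta_n\in\Theta$ be any possibly random sequence whose index converges in probability to the true index, uniformly on $[0,1]^2$. Asymptotic equicontinuity and a first-order expansion of $C$ give
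\begin{equation}\label{eq:ep}
\sqrt n(\hat m_{\theta_n}-m_{\theta_n})=\mathbb M_n+o_p(1),\qquad
\sqrt n(\hat\psi_{\theta_n}-\psi_{\theta_n})=\frac1{\sqrt n}\sum_i\varrho_i(Y_{1i}-\psi)+o_p(1).
\end{equation}
Here $\varrho=R/\Lambda(a(Y_0)+b(Y_1))$ and $\mathbb M_n=n^{-1/2}\sum_i\Xi_i$, where, at $(u,u')=(F_0(x),T(y))$,
\begin{align*}
\Xi(x,y)={}&\varrho\ind\{Y_0\le x,Y_1\le y\}-\ind\{U_{-1}\le u,U_0\le u'\}+C_1(u,u')\big[\ind\{U_{-1}\le u\}-\ind\{U_0\le u\}\big]\\
&+C_2(u,u')\big[\ind\{U_0\le u'\}-u'-\varrho(\ind\{Y_1\le y\}-u')\big].
\end{align*}
The $\Xi_i$ are independent, identically distributed, bounded and centered, so $\mathbb M_n$ is tight in $L^2$.

\emph{Step 2: consistency.} Suppose that $m_\theta=0$, so that $W_\theta(x,y)=C(F_0(x),T_\theta(y))$. Differentiating in both arguments gives \eqref{eq:same}, with $\tilde T=T_\theta$ and $\tilde\pi$ the response probability under $\theta$. By the proof of Theorem~\ref{thm:known}, $\theta$ has the true index on $[0,1]^2$. The set $\Theta$ is compact in the sup norm, and $\theta\mapsto m_\theta$ is continuous. Moreover,
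\[
\|m_{\hat\theta}\|\le\|\hat m_{\theta_0}\|+O_p(n^{-1/2})=O_p(n^{-1/2}).
\]
Hence $\hat v=\hat\theta-\theta_0$, as a function on $[0,1]^2$, tends to zero uniformly in probability. This gives $\hat\psi\to_p\psi$. Under random assignment, $\text{ATE}=\psi_1-\psi_0$.

\emph{Step 3: rate.} For $\theta_0+v\in\Theta$, Taylor's theorem gives, uniformly in $(x,y)$,
\[
W_{\theta_0+v}=W_{\theta_0}-V+O(\|v\|_2^2),\qquad T_{\theta_0+v}(y)=T(y)-\{V(1,y)-T(y)V(1,1)\}+O(\|v\|_2^2).
\]
Since $C_2$ is Lipschitz and $C_2(F_0(x),T(y))=\Gamma(x,y)$,
\begin{equation}\label{eq:taylor}
m_{\theta_0+v}=\dot m(v)+O(\|v\|_2^2),\qquad\psi_{\theta_0+v}=\psi+\dot\psi(v)+O(\|v\|_2^2),
\end{equation}
where $\dot\psi(v)=\int_0^1\{V(1,y)-T(y)V(1,1)\}\,dy$. The functions $A$ and $B$ are bounded in the Sobolev space $W^{3,2}[0,1]$. The interpolation inequality $\|A'\|_2\lesssim\|A\|_2^{2/3}\|A\|_{W^{3,2}}^{1/3}$ (Adams and Fournier, 2003, Theorem 5.2), applied also to $B$, gives $\|v\|_2^2\lesssim|v|^{4/3}$. By Lemma~\ref{lem:stab},
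\[
|\hat v|\lesssim\|m_{\hat\theta}\|+|\hat v|^{4/3}.
\]
Since $|\hat v|=o_p(1)$, we obtain $|\hat v|=O_p(n^{-1/2})$ and $\|\hat v\|_2^2=O_p(n^{-2/3})$. The remainders in \eqref{eq:taylor} are therefore $o_p(n^{-1/2})$ at $\hat v$.

\emph{Step 4: asymptotic linearity.} We use the projection argument for minimum distance estimators (see Millar, 1984). Let $\mathcal V$ be the linear space of directions whose components have finite $\|\cdot\|_{2,\infty}$ norm. Let $\Pi$ be the orthogonal projection onto the closure of $\dot m(\mathcal V)$. Fix $\eta>0$. By tightness, there is a finite set $\mathcal V_\eta\subset\mathcal V$ such that, for every $n$, $\min_{v\in\mathcal V_\eta}\|\Pi\mathbb M_n+\dot m(v)\|\le\eta$ with probability at least $1-\eta$. For large $n$, $\theta_0+v/\sqrt n\in\Theta$ for all $v\in\mathcal V_\eta$. The definition of $\hat\theta$, together with \eqref{eq:ep} and \eqref{eq:taylor}, gives
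\[
\|\mathbb M_n+\sqrt n\,\dot m(\hat v)\|^2\le\min_{v\in\mathcal V_\eta}\|\mathbb M_n+\dot m(v)\|^2+o_p(1).
\]
Subtract $\|\mathbb M_n-\Pi\mathbb M_n\|^2$ from both sides. Since $\eta$ is arbitrary, $\sqrt n\,\dot m(\hat v)=-\Pi\mathbb M_n+o_p(1)$.

The formulas $V(1,y)=\Omega_1(1,y)B(y)-J(1,y)$ and $V(1,1)=E_3$ show that $|\dot\psi(v)|\lesssim|v|\lesssim\|\dot m(v)\|$. By the Riesz representation theorem, $\dot\psi(v)=\langle\chi,\dot m(v)\rangle$ on $\mathcal V$ for some $\chi$ with $\Pi\chi=\chi$. Combining this with \eqref{eq:ep} and \eqref{eq:taylor},
\begin{equation}\label{eq:if}
\sqrt n(\hat\psi-\psi)=\frac1{\sqrt n}\sum_i\phi_i+o_p(1),\qquad\phi=\varrho\,(Y_1-\psi)-\langle\chi,\Xi\rangle.
\end{equation}
The function $\phi$ is bounded and centered. The two groups are independent given the assignments, and their sample shares converge to $P(G=g)$. The central limit theorem gives the stated limit.

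\emph{Step 5: the bootstrap.} Let $D_i$ be the number of times unit $i$ is resampled. On a bounded Donsker class, the bootstrap empirical process centered at the population distribution is asymptotically tight and equicontinuous under the joint law of the data and the resampling (van der Vaart and Wellner, 1996, Theorem 3.6.1). The map from a joint distribution function to its copula is Hadamard differentiable at $C$, tangentially to continuous directions, because $C_1$ and $C_2$ are continuous (B\"ucher and Volgushev, 2013). Hence Step 1 holds for the bootstrap sample, with the $i$th summand multiplied by $D_i$. Steps 2--4 use the data only through Step 1, so $\sqrt n(\hat\psi^*-\psi)=n^{-1/2}\sum_iD_i\phi_i+o_p(1)$. Subtracting \eqref{eq:if} gives
\[
\sqrt n(\hat\psi^*-\hat\psi)=n^{-1/2}\sum_i(D_i-1)\phi_i+o_p(1).
\]
The bootstrap central limit theorem for a sample mean completes the proof.
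\end{proof}

\end{document}
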